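# Dual distance and coherence thresholds for sampling matrices from codes of polynomial size

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mazumdar and Barg proposed replacing the coherence assumption of average-case sparse recovery with an assumption on the dual distance of a binary code. We determine how far this can go for codes of length $m\to\infty$ and size at most $m^A$, with $A$ fixed. For linear codes of dual distance at least $d$, the Lasso identifies generic signals of every sparsity $m^\kappa$, $\kappa<1$, when the coherence is bounded by a constant below a threshold, and it can fail above the threshold. The threshold is $0$ for $d\le4$, $1/3$ for $d=5,6$, and $1/2$ for every fixed $d\ge7$. For arbitrary codes of dual distance greater than an even $l\ge8$, the threshold has order $\sqrt{l/A}$, whereas linear programming succeeds at coherence $1/50$ for every $A$. The last two guarantees hold at every sparsity $o(m/\log m)$.

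## I. Introduction: coherence and sparse recovery

In compressive sampling, a signal $x\in\mathbb R^N$ with $k$ significant coordinates is reconstructed from a sketch $r=\Phi x+z$. Here $\Phi$ is an $m\times N$ matrix with unit columns $\phi_j$, $m\ll N$, and $z$ is noise. Two standard procedures are the linear programming decoder
$$\min\|\hat x\|_1\quad\text{subject to}\quad\|\Phi\hat x-r\|_2\le\eta \tag{1}$$
and, for i.i.d. $\mathcal N(0,\sigma^2)$ noise independent of the signal, the Lasso
$$\min\ \tfrac12\|r-\Phi\hat x\|_2^2+\lambda\sigma\|\hat x\|_1 . \tag{2}$$

Guarantees for a deterministic matrix usually depend on its *coherence* $\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. Tropp [14], [15] and Candès and Plan [6] showed that a tight frame recovers random signals of sparsity $cm/\log N$ if its coherence is at most $c/\log N$.

Mazumdar and Barg [11] took the columns of $\Phi$ from a binary code and proposed using its dual distance in place of coherence. For dual distance greater than $l$, their sufficient condition for the Lasso requires $m=\Omega(kN^{2/l}\log N)$. The Rao bound $N=\Omega(m^{l/2})$ confines this condition to bounded $k\log N$. Barg, Mazumdar, and Wang [4] later pointed out the conflict with the Rao bound and left open whether orthogonal arrays yield recovery guarantees. Their own guarantees [4], [5] require coherence tending to zero. Schnass [13] allows coherent dictionaries, but samples the support so as to exclude coherent pairs.

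We answer this question for codes of polynomial size. No fixed dual distance removes the coherence assumption, but a small one relaxes it from $c/\log N$ to a constant. For linear codes we find the best constant. For general codes we find its order of magnitude.

## II. Generic signals and the Lasso estimator

An $(m,N)$ code $\mathcal C\subset\{0,1\}^m$ gives a sampling matrix through the map $0\mapsto1/\sqrt m$, $1\mapsto-1/\sqrt m$. We index its columns by codewords. The dual distance satisfies $d^\perp>l$ if and only if every $l$ coordinates of a uniform codeword are independent and uniform [10, Ch. 5].

A *polynomial family* is a sequence of codes with $m\to\infty$ and $N\le m^A$. We use the following conventions.

- The parameters $A$, $l$, $\mu\in(0,1]$, and $\kappa\in(0,1]$ are fixed, and $l\ge4$ is even. Asymptotic notation may depend on them.
- We always assume $k=o(m/\log m)$.
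- "Whp" means with probability tending to one, and $O_P$ denotes boundedness in probability.
- Logarithms are natural. Unmarked norms are Euclidean or spectral.

A *generic* $k$-sparse signal [6] has a uniform support $I$ and independent uniform signs $\varepsilon=\operatorname{sgn}(x_I)$.

*Definition 1 (Model selection):* A family *selects models of order $k$* if, for some positive $\lambda=O(\sqrt{\log N})$ and every generic signal with $\min_{i\in I}|x_i|\ge3\lambda\sigma$, whp the solution of (2) is unique and $\operatorname{sgn}\hat x=\operatorname{sgn}x$.

*Definition 2 (Robust recovery):* A family has *robust recovery of order $k$* if there is a constant $C$ such that the following holds whp over $(I,\varepsilon)$. For every $x$ with $\operatorname{sgn}(x_I)=\varepsilon$ and every $\|z\|\le\eta$, all solutions of (1) satisfy
$$\|x-\hat x\|\le C\big(\|x_{I^c}\|_1+\sqrt k\,\eta\big).$$

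Let $G=\Phi_I^T\Phi_I$, and let $\Pi$ project onto the orthogonal complement of the columns of $\Phi_I$. When $G$ is invertible, put
$$u_0=\Phi_IG^{-1}\varepsilon,\qquad \Delta=\max_{j\notin I}|\langle u_0,\phi_j\rangle| .$$
The inequality $\Delta<1$ is the irrepresentable condition. The following facts are standard [9], [17], [18].

*Lemma 1:* Consider a polynomial family with $k=o(N)$, and fix $\tau\in(0,1)$ and $c>0$.

(a) Suppose that whp $\|G-\mathrm{Id}\|\le1/2$ and some $u$ satisfies $\Phi_I^Tu=\varepsilon$, $\|u\|=O(\sqrt k)$, and $\max_{j\notin I}|\langle u,\phi_j\rangle|\le\tau$. Then the family has robust recovery of order $k$.

(b) If whp $\|G-\mathrm{Id}\|\le1/2$, $\|G^{-1}\varepsilon\|_\infty\le3/2$, and $\Delta\le\tau$, then the family selects models of order $k$.

(c) Suppose that whp $G$ is invertible and some $j\notin I$ satisfies either $\langle u_0,\phi_j\rangle>1$, or both $\langle u_0,\phi_j\rangle\ge1-m^{-c}$ and $\|\Pi\phi_j\|\ge1/2$. Then, for every positive $\lambda=O(\sqrt{\log N})$, with probability at least $1/2-o(1)$ no solution of (2) has the signs of $x$.

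*Proof:* (a) Put $h=\hat x-x$, so that $\|\Phi h\|\le2\eta$. Minimality gives
$$\|h_{I^c}\|_1\le2\|x_{I^c}\|_1-\langle\varepsilon,h_I\rangle\le2\|x_{I^c}\|_1+2\eta\|u\|+\tau\|h_{I^c}\|_1 .$$
Also $\|h_I\|\le\sqrt2\,(2\eta+\|h_{I^c}\|_1)$.

(b), (c) By the optimality conditions, a solution with the signs of $x$ must satisfy
$$\hat x_I=x_I+G^{-1}(\Phi_I^Tz-\lambda\sigma\varepsilon),\qquad
\Big|\langle u_0,\phi_j\rangle+\frac{\langle\Pi\phi_j,z\rangle}{\lambda\sigma}\Big|\le1\quad(j\notin I).$$
Conversely, if this $\hat x_I$ has signs $\varepsilon$ and the inequalities are strict, it gives the unique solution. For (b), take $\lambda=2\sqrt{\log N}/(1-\tau)$. Whp all the numbers $|\langle\Pi\phi_j,z\rangle|$ and $\|G^{-1}\Phi_I^Tz\|_\infty$ are below $2\sigma\sqrt{\log N}$, which suffices. For (c), observe that, given the signal, $\langle\Pi\phi_j,z\rangle$ is a centered Gaussian with standard deviation $\sigma\|\Pi\phi_j\|$, and that $\lambda m^{-c}\to0$. ∎

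## III. Coherence thresholds for matrices from codes

*Definition 3:* Let $\mu^*(d)$ be the supremum of those $\mu$ for which every polynomial family of linear codes with $d^\perp\ge d$ and coherence at most $\mu$ selects models of order $\lfloor m^\kappa\rfloor$ for all $\kappa<1$. Put $\mu^*(d)=0$ if there is no such positive $\mu$.

Our main result determines this function.

*Theorem 1:*
$$\mu^*(d)=\begin{cases}0,&d\le4,\\ 1/3,&d=5,6,\\ 1/2,&d\ge7.\end{cases}$$

It follows from an estimate of $\Delta$ and three matching constructions.

*Theorem 2:* Consider a polynomial family of linear codes with $d^\perp>l$ and coherence at most $\mu$. Let $k\le m^\kappa$ and $k=o(m/\log m)$. Then whp
$$\Delta\le\sqrt{2\mu}+o(1)\quad\text{if }\kappa<l/6,\qquad\qquad \Delta\le\sqrt{3\mu}+o(1)\quad\text{if }\kappa<l/4 .$$

*Theorem 3:* There are polynomial families of linear codes with the following properties.

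(a) For any given $l$: $d^\perp>l$, the coherence is at most $1/2+o(1)$, and both model selection and robust recovery fail for every $k\ge3$. For generic signals with equal magnitudes, every decoder errs with probability at least $1/2-o(1)$, even without noise.

(b) $d^\perp\ge6$, the coherence is at most $1/3+o(1)$, and model selection of order $\lfloor m^\kappa\rfloor$ fails for all $2/3<\kappa<1$.

(c) For any given $\mu>0$: $d^\perp\ge4$, the coherence is at most $\mu$, and model selection of order $\lfloor m^\kappa\rfloor$ fails for some $\kappa<1$.

Without linearity the two decoders behave differently.

*Theorem 4:* Consider a polynomial family of arbitrary codes with $d^\perp>l\ge8$ and coherence at most $\mu$. Let $k=o(m/\log m)$.

(a) If $\mu\le1/50$, the family has robust recovery of order $k$.

(b) Whp $\Delta\le11\mu+5\sqrt\mu+3\mu\sqrt{A/l}+o(1)$. In particular, the family selects models of order $k$ if $\mu\le0.01\sqrt{l/A}$.

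*Theorem 5:* For every even $l\ge4$ and $0<\mu<1$ there is a polynomial family with $d^\perp>l$, coherence at most $\mu$, and $A=56\,l/\mu^2$, such that whp $\Delta\ge2-o(1)$ whenever $110/\mu^2\le k=o(m/\log m)$. It does not select models of these orders, although $\mu<8\sqrt{l/A}$.

The main tool is Lemma 4. It shows that the correlation between two random columns lies in a random subspace of dimension $m^{o(1)}$, which can almost be generated from either column alone. Splitting a graph into pieces with few large eigenvalues is an idea of Arora, Barak, and Steurer [2]. We obtain our version from the entropy description of hypercontractivity [1], [7], [12]. Lemma 5 is in the spirit of the measure decompositions of Austin [3] and Eldan [8]. Our use of random signs follows [6], [14], and Lemma 6(c) is a form of the Johnson bound.

## IV. Reduction to a bounded number of correlations

In Sections IV–VI we assume $d^\perp>l$. If $X$ is a uniform codeword, Khintchine's inequality gives
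$$\mathsf E\langle\phi_X,v\rangle^l=O(m^{-l/2})$$
uniformly over unit vectors $v$. Taking $v$ to be a column shows that $N=\Omega(m^{l/2})$. Hence $A\ge l/2$ and $k^2/N\to0$. We may therefore generate $I$ by $k$ independent draws, which are whp distinct.

It will be useful to attach a random label to each draw. Let $\xi=(X,Z)$ have a law $\nu$ on at most $N^3$ points, with $X$ uniform. Call a map $f(\xi)\in\mathbb R^m$ *regular* if
$$\|f\|=O(1),\qquad \sup_{\|v\|=1}\mathsf E\langle f(\xi),v\rangle^l=O(m^{-l/2}). \tag{3}$$
The corresponding second and fourth moments are then $O(1/m)$ and $O(1/m^2)$. The map $\phi:\xi\mapsto\phi_X$ is regular.

Let $\xi_1,\dots,\xi_k$ be the draws, and let $F$ be the matrix with columns $f_i=f(\xi_i)$. Put
$$L_j=\{i:|\langle f_i,\phi_j\rangle|\ge m^{-1/8}\},\qquad\omega=(k/m+m^{-1/5})^{1/2}.$$
Note that $\omega\sqrt{\log m}\to0$.

*Lemma 2:* We have $\mathsf E\|G-\mathrm{Id}\|=O(\sqrt{k\log m/m})$, and whp $\|G^{-1}\varepsilon\|_\infty\le1+o(1)$. If $f$ is regular, then whp $|L_j|\le2A$ for all $j$.

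If in addition $\langle f(\xi),\phi_X\rangle=1$ and $\mathsf E\|F\|=O(1)$, then $u=u_0+\Pi F\varepsilon$ whp satisfies $\Phi_I^Tu=\varepsilon$ and $\|u\|=O(\sqrt k)$, and
$$\max_j\Big|\langle u,\phi_j\rangle-\sum_{i\in L_j}\varepsilon_i\langle f_i,\phi_j\rangle\Big|=O_P(\omega\sqrt{\log m}). \tag{4}$$
This applies in particular to $f=\phi$, for which $u=u_0$.

*Proof:* Given $X_i$, the sum $\sum_{i'\ne i}\langle\phi_{X_i},f_{i'}\rangle^2$ has mean $O(k/m)$ and variance $O(k/m^2)$. The expected largest of the $k$ deviations is at most the square root of the sum of the variances. Hence
$$\mathsf E\max_i\sum_{i'\ne i}\langle\phi_{X_i},f_{i'}\rangle^2=O(k/m). \tag{5}$$

We use Theorem 5.62 of [16]: if $v_1,\dots,v_k\in\mathbb R^m$, $k\le m$, are independent unit vectors with $\mathsf Ev_iv_i^T=\mathrm{Id}/m$, then their Gram matrix satisfies
$$\mathsf E\|G-\mathrm{Id}\|\le C_0\Big(\log k\cdot\mathsf E\max_i\sum_{i'\ne i}\langle v_i,v_{i'}\rangle^2\Big)^{1/2}.$$
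Together with (5) for $f=\phi$, this proves the first claim.

Hoeffding's inequality shows that whp, for any $N$ vectors $y_j$ independent of the signs,
$$|\langle\varepsilon,y_j\rangle|\le2\|y_j\|\sqrt{\log N}\quad\text{for all }j. \tag{6}$$
Let $e_i$ be the coordinate vectors. Since $(G^{-1}\varepsilon)_i=\varepsilon_i-\langle\varepsilon,G^{-1}(G-\mathrm{Id})e_i\rangle$, (5) and (6) prove the second claim.

The fourth moment gives $\Pr(i\in L_j)=O(m^{-3/2})$. Thus the probability that some $|L_j|$ reaches $t=\lfloor2A\rfloor+1$ is $O(Nm^{-t/2})=o(1)$.

Next, $\sum_{i\notin L_j}\langle f_i,\phi_j\rangle^2$ is a sum of independent variables in $[0,m^{-1/4}]$ with total mean $O(k/m)$. By the Chernoff bound, whp it is
$$O(k/m+m^{-1/4}\log N)=O(\omega^2)$$
for all $j$ simultaneously.

Put $R=\Phi_I^TF-\mathrm{Id}$ and $b=\Phi_I^T\phi_j$. Then
$$\langle u,\phi_j\rangle=\langle\varepsilon,\ F^T\phi_j-R^TG^{-1}b\rangle .$$
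Apply the preceding estimates to $\phi$ to write $b=b'+b''$, where $b'$ has at most $2A$ nonzero entries and $\|b''\|=O(\omega)$. We have
$$R^TG^{-1}b=R^Tb'+R^TG^{-1}\big(b''-(G-\mathrm{Id})b'\big).$$
Both $R$ and $G-\mathrm{Id}$ have zero diagonal, so by (5) their largest row norms are $O_P(\omega)$. Also $\|R\|=O_P(1)$. The displayed vector therefore has norm $O_P(\omega)$ uniformly in $j$, and (6) gives (4).

Finally, $\|u\|\le\|u_0\|+\|F\varepsilon\|$, and whp $\|u_0\|^2\le2k$. The diagonal part of $\|F\varepsilon\|^2$ is $O(k)$, and its off-diagonal part has second moment $O(k^2/m)$. ∎

It remains to bound
$$\Gamma(f)=\max_{j\notin I}\ \max_{J\subseteq[k],\,|J|\le2A}\ \sum_{i\in J}|\langle f_i,\phi_j\rangle| .$$
In particular, Lemma 2 gives $\Delta\le\Gamma(\phi)+o(1)$ whp.

## V. Two decompositions of probability distributions

Write $H$, $\mathsf I$, and $D$ for entropy, mutual information, and relative entropy. We will repeatedly use the data processing bound
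$$P(\mathcal E)\le\frac{D(P\|Q)+\log2}{\log(1/Q(\mathcal E))}. \tag{7}$$

*Lemma 3:* Let $\Theta$ be continuous on the simplex of distributions on $n$ points and smooth on the relative interior of each face. Among the finite mixtures $P=\sum_z\alpha_zP_z$ representing a given $P$, one with at most $n+1$ terms maximizes $\sum_z\alpha_z\Theta(P_z)$. Each component of a maximizing mixture satisfies
$$\Theta(P')-\Theta(P_z)-\nabla\Theta(P_z)\cdot(P'-P_z)\le0\qquad\text{for all }P'\ll P_z . \tag{8}$$

*Proof:* The first assertion is Carathéodory's theorem for the compact graph of $\Theta$. For small $t>0$ write $P_z=tP'+(1-t)P''$. Maximality gives $\Theta(P_z)\ge t\Theta(P')+(1-t)\Theta(P'')$. Differentiate at $t=0$. ∎

For $\Theta=H$, the left side of (8) equals $-D(P'\|P_z)$.

*Lemma 4:* Let $S,Y$ each take at most $M$ values, where $M\to\infty$, and let $\chi(S,Y)\in\{0,1\}$. There are a number $\theta=M^{-o(1)}$ and a finite random variable $W$ that determines $\chi$, with the following properties.

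(a) $\mathsf I(W;S\mid Y)+\mathsf I(W;Y\mid S)=o(\log M)$.

(b) Let $f(S),\psi(Y)$ be vectors of norm $O(1)$. Let $\Sigma_w\succeq\mathsf E[ff^T\mid W=w]$, and let $P_w$ project onto the eigenvectors of $\Sigma_w$ with eigenvalue greater than $\theta$. Then, uniformly in $w$,
$$\mathsf E[\langle f,(\mathrm{Id}-P_w)\psi\rangle\mid W=w]=o(1).$$

(c) If $(S,Y)$ is exchangeable and $\chi$ is constant, there is an involution $w\mapsto w^*$ such that $(S,Y,W)$ and $(Y,S,W^*)$ have the same law.

*Proof:* First suppose that $\chi$ is constant. Put $\delta=1/\log\log M$ and $p=2-\delta$. Apply Lemma 3 to the joint law, with
$$\Theta=pH(S,Y)-H(S)-H(Y),$$
and let $W$ index the components. Comparison with the trivial mixture gives $\mathsf I(W;S)+\mathsf I(W;Y)\ge p\,\mathsf I(W;S,Y)$. The sum in (a) is therefore at most $\delta\,\mathsf I(W;S,Y)\le2\delta\log M$.

For an exchangeable law, the transposed mixture is also maximal. Averaging the two mixtures gives (c). For general $\chi$, decompose the two conditional laws given $\chi$ separately. This adds at most $2\log2$ in (a).

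To prove (b), fix a component $Q$ and take all expectations under it. By (8),
$$D(Q'_S\|Q_S)+D(Q'_Y\|Q_Y)\le pD(Q'\|Q)\qquad\text{for all }Q'\ll Q .$$
For positive functions $h_1(S),h_2(Y)$, choose $Q'\propto h_1h_2Q$. The variational formula for relative entropy gives
$$\log\mathsf Eh_1h_2=\mathsf E_{Q'}\log h_1+\mathsf E_{Q'}\log h_2-D(Q'\|Q)\le\log\|h_1\|_{L^p}+\log\|h_2\|_{L^p}.$$
Thus the operator $Kh=\mathsf E[h(S)\mid Y]$ and its adjoint are contractions from $L^p$ to $L^{p/(1-\delta)}$. Applying this to $|h|^{t/p}$ and using Jensen's inequality, we see that they are contractions from $L^t$ to $L^{t/(1-\delta)}$ for all $t\ge2$. With $n=\lceil\delta^{-2}\rceil$, it follows that $(K^*K)^n$ is a contraction from $L^2$ to $L^q$, where
$$q=2(1-\delta)^{-2n}\ge2\log M .$$

Let $g_1,\dots,g_d$ be orthonormal eigenfunctions of $K^*K$ spanning the eigenspaces with eigenvalue at least $\delta^2$. Every $h$ in their span satisfies $\|h\|_{L^q}\le\delta^{-2n}\|h\|_{L^2}$. Taking $h=\sum_tg_t(a)g_t$ and keeping only the point $a$ in the $L^q$ norm gives
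$$\sum_tg_t(a)^2\le\delta^{-4n}Q_S(a)^{-2/q}.$$
Averaging over $a$, we obtain $d\le\delta^{-4n}M^{2/q}\le e\,\delta^{-4n}$.

Set $\theta=\delta^{4n+2}$, which is $M^{-o(1)}$. The vector $f'=(\mathrm{Id}-P_w)f$ satisfies $\mathsf Ef'f'^T\preceq\theta\,\mathrm{Id}$. Hence $\|\mathsf Ef'g_t\|^2\le\theta$ for each $t$, and
$$\mathsf E\|Kf'\|^2\le d\theta+\delta^2\mathsf E\|f'\|^2=O(\delta^2).$$
Since $\mathsf E\langle f',\psi\rangle=\mathsf E\langle Kf',\psi\rangle$, this proves (b). ∎

The second decomposition is needed only for Theorem 4.

*Lemma 5:* Let $X$ be uniform on a code of coherence at most $\mu$. There is a label $Z$ with at most $N+1$ values such that the laws $\nu_z$ of $X$ given $Z=z$ satisfy $\max_y\nu_z(y)\le N^{-1/2}$. Moreover, for every $\pi\ll\nu_z$,
$$\Big\|\sum_y(\pi(y)-\nu_z(y))\phi_y\Big\|^2\le\frac{16\mu}{\log N}D(\pi\|\nu_z)+\max_y\pi(y)+N^{-1/2}. \tag{9}$$

*Proof:* Put $\gamma=16\mu/\log N$ and
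$$B(\pi,\pi')=\sum_{y\ne y'}\pi(y)\pi'(y')\langle\phi_y,\phi_{y'}\rangle .$$
Then $|B|\le\mu$ on pairs of distributions. Apply Lemma 3 to the uniform law, with $\Theta(\pi)=B(\pi,\pi)+\gamma H(\pi)$.

Suppose that $\nu_z(y)>1/N$. Choose $z'$ with $\nu_{z'}(y)\le1/N$, and then $y'$ with $\nu_{z'}(y')>\nu_z(y')$. In the joint law of $(X,Z)$, move a small mass from $(y,z)$ to $(y,z')$ and the same mass from $(y',z')$ to $(y',z)$. Both marginals are preserved. The right derivative of the objective is at least
$$-8\mu+\gamma\log\frac{\nu_z(y)\nu_{z'}(y')}{\nu_{z'}(y)\nu_z(y')}\ \ge\ -8\mu+\gamma\log(N\nu_z(y)),$$
and it is $+\infty$ if the denominator vanishes. Maximality therefore gives $\nu_z(y)\le N^{-1/2}$.

The left side of (9) equals $B(\pi-\nu_z,\pi-\nu_z)+\|\pi-\nu_z\|_2^2$. The first term is at most $\gamma D(\pi\|\nu_z)$ by (8). The second is at most $\max\pi+\max\nu_z$. ∎

## VI. Proofs of the recovery estimates

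### A. Witnesses

A *witness* for a regular map $f$ consists of a fixed integer $s\ge1$, fixed signs $\beta_a$ and numbers $\rho_a>0$ for $a\in[s]$, and, for infinitely many $m$, a random codeword $Y$ and random labeled codewords $\zeta_a=(U_a,Z_a)$. We require that
$$U_a\ne Y,\qquad\beta_a\langle f(\zeta_a),\phi_Y\rangle\ge\rho_a, \tag{10}$$
and that, for every $T\subseteq[s]$,
$$\text{the law of }\zeta_T\text{ is pointwise at most }O(k^{|T|})\,\nu^{\otimes T}. \tag{11}$$
Its *weight* is $\sum_a\rho_a$.

If every witness has weight at most $\tau\ge0$, then whp $\Gamma(f)\le\tau+o(1)$. Indeed, suppose that $\Gamma(f)>\tau+2\alpha$ with probability bounded away from zero along a subsequence. Round the terms of a maximizing sum down to multiples of $\alpha/(2A)$, and discard zeros. There are finitely many patterns $(s,\beta,\rho)$, so one of weight greater than $\tau$ occurs with probability bounded away from zero along a further subsequence. Condition on this event. Let $Y$ be the maximizing codeword and let the $\zeta_a$ be the selected draws. A union bound over their positions gives (11).

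For any witness, summing over the values of $Y$ and using (3), (10), and (11) gives $1\le N\cdot O((km^{-l/2})^s)$. Since $k\le m$,
$$s(l/2-1)\log m\le\log N+O(1). \tag{12}$$

In the *linear case*, the code is linear, the labels are trivial, and $f=\phi$. We then add one independent uniform codeword to $Y$ and to all the $U_a$. This preserves (10) and (11). It also makes each pair $(U_a,Y)$ exchangeable, with uniform marginals.

Apply Lemma 4 to each pair $(\zeta_a,Y)$, with $M=N^3$. The bits $\chi_a$ are constant unless specified otherwise. Draw the resulting variables $W_a$ independently given the witness. Let $P_a$ be the projection associated with
$$\Sigma_a=\mathsf E[f(\zeta_a)f(\zeta_a)^T\mid W_a].$$
In the linear case we add $\mathsf E[\phi_Y\phi_Y^T\mid W_a]$ to $\Sigma_a$. This makes $\Sigma_a$ invariant under the involution in Lemma 4(c), so that
$$\mathsf E\|P_a\phi_{U_a}\|^2=\mathsf E\|P_a\phi_Y\|^2 . \tag{13}$$

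*Lemma 6:* Let $k\le m^\kappa$, let the coherence be at most $\mu$, and put $p_a=\mathsf E\|P_a\phi_Y\|^2$.

(a) $\mathsf E\,\beta_a\langle f(\zeta_a),P_a\phi_Y\rangle\ge\rho_a-o(1)$.

(b) Suppose that $\kappa<l/6$, or that $\kappa<l/4$ in the linear case. Then $\mathsf E\|P_aP_b\|=o(1)$ for $a\ne b$, and $\sum_ap_a\le1+o(1)$.

(c) Suppose that $(s-|T|)\,l/2>s\kappa$. Then every vector $V$ determined by $(\zeta_T,W_T)$ satisfies
$$\mathsf E\langle V,\phi_Y\rangle\le\big((\mu+o(1))\,\mathsf E\|V\|^2\big)^{1/2}.$$

*Proof:* Part (a) follows from (10) and Lemma 4(b).

Define a comparison law $Q$ by keeping the law of the witness and drawing each $W_a$ independently from its conditional law given $\zeta_a$ alone. The relative entropy of the true law with respect to $Q$ is
$$\sum_a\mathsf I(W_a;Y\mid\zeta_a)=o(\log m).$$
By (7), every event of $Q$-probability $m^{-\Omega(1)}$ has true probability $o(1)$.

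(b) Put $k'=1$ in the linear case and $k'=k$ otherwise. For a unit vector $v$ we have $\theta\|P_av\|^2\le v^T\Sigma_av$. Jensen's inequality and (3) give
$$\mathsf E\|P_av\|^l\le k'm^{-l/2+o(1)},$$
where we use the uniform marginals in the linear case and (11) otherwise. The rank of $P_b$ is at most $\operatorname{tr}\Sigma_b/\theta=m^{o(1)}$.

Fix $\alpha>0$. If $(\zeta_a,W_a)$ and $(\zeta_b,W_b)$ were independent, a union bound over an orthonormal basis of the range of $P_b$ would bound the probability of $\|P_aP_b\|>\alpha$ by $k'm^{-l/2+o(1)}$.

Discard the values of $\zeta_a$ and $\zeta_b$ whose marginal probability is less than $1/\log m$ times their $\nu$-probability. This costs at most $2/\log m$. On the remaining values, (11) bounds the joint law by $O(k^2\log^2m)$ times the product of the marginals. The remaining part of the event $\|P_aP_b\|>\alpha$ thus has $Q$-probability at most
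$$k^2k'm^{-l/2+o(1)}=m^{-\Omega(1)}.$$
Hence $\mathsf E\|P_aP_b\|=o(1)$. The norm of $\sum_aP_a$ equals that of the block matrix $(P_aP_b)_{a,b}$, so
$$\sum_ap_a\le1+\sum_{a\ne b}\mathsf E\|P_aP_b\|=1+o(1).$$

(c) Let $\pi$ be the conditional law of $Y$ given $(\zeta_T,W_T)$, and let $\hat Y$ be its most likely value. If $Y=\hat Y$, then $|\langle f(\zeta_a),\phi_{\hat Y}\rangle|\ge\rho_a$ for every $a\notin T$. By (11) and (3), this has $Q$-probability
$$O(k^sm^{-(s-|T|)l/2})=m^{-\Omega(1)}.$$
Therefore $\mathsf E\max\pi=\Pr(Y=\hat Y)=o(1)$. Coherence gives
$$\Big\|\sum_y\pi(y)\phi_y\Big\|^2\le\mu+\max\pi .$$
Condition on $(\zeta_T,W_T)$ and apply the Cauchy–Schwarz inequality. ∎

### B. Linear codes

*Proof of Theorem 2:* By Lemma 2 it suffices to bound the weight of a witness for $\phi$. If $s=1$, the weight is at most $\mu\le\sqrt{2\mu}$. Assume $s\ge2$.

If $\kappa<l/6$, put $t=\lfloor2s/3\rfloor\ge s/2$. If only $\kappa<l/4$ is assumed, put $t=\lfloor s/2\rfloor\ge s/3$. In either case Lemma 6(c) applies to every $T$ of size $t$.

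By Lemma 6(a), $\rho_a^2-o(1)\le p_a\le1$. Take
$$V=\sum_{a\in T}\frac{\beta_a\rho_a}{p_a}P_a\phi_{U_a},\qquad E_T=\sum_{a\in T}\frac{\rho_a^2}{p_a}.$$
Lemma 6(a) gives $\mathsf E\langle V,\phi_Y\rangle\ge E_T-o(1)$. Lemma 6(b) and (13) give $\mathsf E\|V\|^2=E_T+o(1)$. Hence $E_T\le\mu+o(1)$ by Lemma 6(c). Averaging over $T$ and applying Cauchy–Schwarz, we get
$$\Big(\sum_a\rho_a\Big)^2\le\Big(\sum_ap_a\Big)\Big(\sum_a\frac{\rho_a^2}{p_a}\Big)\le\frac st\,\mu+o(1).$$
The weight is therefore at most $\sqrt{2\mu}$ or $\sqrt{3\mu}$, respectively. ∎

### C. Arbitrary codes

*Proof of Theorem 4:* Take $\kappa=1$ and the label $Z$ of Lemma 5. Write $\phi=c+g$, where $c=\mathsf E[\phi_X\mid Z]$. Both maps are regular by Jensen's inequality. Moreover,
$$\|c\|^2\le\mu+N^{-1/2},\qquad|\langle c,\phi_y\rangle|\le\mu+N^{-1/2}\quad\text{for all }y. \tag{14}$$
Since $l\ge8$, (12) shows that every witness satisfies
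$$s\le 8A/(3l),\qquad s\log k\le\tfrac13\log N+O(1).$$

*Step 1: the map $c$.* Consider a witness for $c$. By (3) and (11), $\mathsf E|\langle c(\zeta_a),c(\zeta_b)\rangle|=o(1)$ for $a\ne b$. If $s\ge2$, apply Lemma 6(c) to $V=\sum_{a\in T}\beta_ac(\zeta_a)$ with $|T|=\lfloor2s/3\rfloor$. By (14), this gives $\sum_{a\in T}\rho_a\le\mu\sqrt{|T|}$. Averaging over $T$ bounds the weight by $\mu\sqrt{2s}$. The same bound holds for $s=1$ by (14). Thus whp
$$\Gamma(c)\le3\mu\sqrt{A/l}+o(1). \tag{15}$$

*Step 2: the map $g$.* Consider a witness for $g$. Write $\mathcal L$ for a law, and put
$$\Lambda_a=\mathsf E\,D\big(\mathcal L(U_a\mid Y,Z_a)\,\|\,\nu_{Z_a}\big)/\log N .$$
The chain rule, superadditivity of relative entropy with respect to a product law, and (11) give
$$\sum_a\Lambda_a\le\frac{\mathsf I(\zeta_{[s]};Y)+D(\mathcal L(\zeta_{[s]})\|\nu^{\otimes s})}{\log N}\le\frac{\log N+s\log k+O(1)}{\log N}\le\frac43+o(1).$$

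Let $\chi_a$ indicate that the value of $U_a$ has conditional probability greater than $N^{-1/4}$ given $(Y,Z_a)$. Use this bit in the construction of $W_a$. There are at most $N^{1/4}$ such values, and their total $\nu_{Z_a}$-mass is at most $N^{-1/4}$. Applying (7) conditionally gives
$$\Pr(\chi_a=1)\le4\Lambda_a+o(1).$$

Let $\pi$ be the law of $U_a$ given $(Y,Z_a,W_a)$. By Lemma 4(a),
$$\mathsf ED(\pi\|\nu_{Z_a})=(\Lambda_a+o(1))\log N .$$
We also have $\mathsf E[(1-\chi_a)\max\pi]=o(1)$. To see this, consider the event that $\chi_a(\zeta_a,Y)=0$ and $U_a$ is the most likely value under $\pi$. If $W_a$ is drawn from its conditional law given $Y$ alone, this event has probability at most $N^{-1/4}$. That change of law has relative entropy $\mathsf I(W_a;\zeta_a\mid Y)=o(\log N)$, so (7) applies.

It now follows from (9) that
$$\mathsf E\big[(1-\chi_a)\,\|\mathsf E[g(\zeta_a)\mid Y,Z_a,W_a]\|^2\big]\le16\mu\Lambda_a+o(1).$$

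Take expectations in (10). On $\{\chi_a=1\}$, use $|\langle g(\zeta_a),\phi_Y\rangle|\le2\mu+o(1)$, which follows from $U_a\ne Y$ and (14). On $\{\chi_a=0\}$, replace $\phi_Y$ by $P_a\phi_Y$ using Lemma 4(b), and condition on $(Y,Z_a,W_a)$. This gives
$$\rho_a\le8\mu\Lambda_a+\sqrt{16\mu\Lambda_ap_a}+o(1).$$
By Lemma 6(b) and Cauchy–Schwarz, the weight is at most $32\mu/3+\sqrt{64\mu/3}$. Hence whp
$$\Gamma(g)\le11\mu+5\sqrt\mu+o(1). \tag{16}$$

*Step 3: conclusion.* Since $\Gamma(\phi)\le\Gamma(c)+\Gamma(g)$, (15) and (16) give the estimate in (b). If $\mu\le0.01\sqrt{l/A}$, then $\mu\le0.01\sqrt2$ because $A\ge l/2$. The estimate is then below $0.8$, and Lemmas 1(b) and 2 apply.

For (a), take $f=g/\langle g,\phi_X\rangle$. The denominator is at least $1-\mu-o(1)$, so $f$ is regular. The matrix with columns $c(\xi_i)$ is the conditional expectation of $\Phi_I$ given the labels. Therefore $\mathsf E\|F\|=O(\mathsf E\|\Phi_I\|)=O(1)$. For $\mu\le1/50$, (16) gives whp
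$$\Gamma(f)\le\frac{11\mu+5\sqrt\mu}{1-\mu}+o(1)<0.95 .$$
Lemma 2 supplies the vector required by Lemma 1(a). ∎

## VII. Codes for which recovery fails

Let $\mathcal B(n,t)$ be the dual of the primitive $t$-error-correcting BCH code of length $2^n-1$. These codes are nested in $t$. For fixed $t$ and large $n$, they have $2^{nt}$ words, dual distance greater than $2t$, and coherence $O(2^{-n/2})$ by the Carlitz–Uchiyama bound [10, Ch. 9].

*Proof of Theorem 3(a):* Take $\mathcal B(n,l/2)\times\mathcal B(n,l/2)$. It has $d^\perp>l$ and coherence at most $1/2+o(1)$. Whp no two sampled words share a first half or a second half.

Since $k\ge3$, two of them, $(a,b)$ and $(a',b')$, have the same sign. The words $(a,b')$ and $(a',b)$ lie outside $I$, and
$$\phi_{(a,b)}+\phi_{(a',b')}=\phi_{(a,b')}+\phi_{(a',b)} .$$
Moving a small amount from the first pair of coefficients to the second preserves both the sketch and the $\ell_1$ norm. Thus no vector with the signs of $x$ is the unique solution of (1) or (2).

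If the magnitudes are equal, moving the whole amount produces another equally likely signal with the same sketch. This proves the last assertion. ∎

*Proof of Theorem 3(b):* Let $\mathbb F=\mathbb F_{2^n}$, and choose distinct nonzero $\alpha_1,\alpha_2,\alpha_3\in\mathbb F$. For $a=(a_0,a_1,a_2)\in\mathcal V=\mathbb F_2\times\mathbb F^2$, put
$$c_t(a)=\big(a_0+\operatorname{Tr}(a_1y+a_2\alpha_ty^3)\big)_{y\in\mathbb F^*},\qquad
\mathcal C=\{(c_1(a),c_2(b),c_3(a+b)):a,b\in\mathcal V\}.$$
Call $(a_1,a_2)$ the field part of $a$. A block with nonzero field part has average $O(m^{-1/2})$ in $\pm1$ notation. In a nonzero codeword, either at most one block has zero field part, or all three do. In the latter case exactly two blocks are all-ones. The coherence is therefore at most $1/3+O(m^{-1/2})$.

A dual word is a triple of sets $J_t\subseteq\mathbb F^*$ for which the three sums $\sum_{y\in J_t}(1,y,\alpha_ty^3)$ agree. If their common value is zero, each nonempty $J_t$ supports an even-weight word of the double-error-correcting BCH code, and so has at least six elements. Otherwise all three sets are nonempty and their sizes have the same parity. No two are singletons, because the $\alpha_t$ are distinct. Hence $d^\perp\ge6$.

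Let $k=\lfloor m^\kappa\rfloor$ with $2/3<\kappa<1$, and let $(a^i,b^i)$ be the parameters of the sampled words. Condition on the signs, of which whp at least $k/3$ are positive. For ordered triples of distinct indices with positive signs, consider the events
$$a^{i_1}+b^{i_2}=a^{i_3}+b^{i_3}.$$
They are given by distinct nonzero binary linear forms in independent uniform elements of $\mathcal V$. They are therefore pairwise independent, each with probability $\Theta(m^{-2})$. Since $k^3/m^2\to\infty$, whp one of them occurs.

The word $j$ with parameters $(a^{i_1},b^{i_2})$ then agrees with draw $i_t$ on block $t$, for $t=1,2,3$. Whp no two draws have the same field part in any block. Consequently $j\notin I$, three entries of $\Phi_I^T\phi_j$ equal $1/3+O(m^{-1/2})$, and all others are $O(m^{-1/2})$. Lemma 2 gives whp
$$\langle u_0,\phi_j\rangle\ge1-m^{-c},\qquad\|\Pi\phi_j\|^2=2/3+o(1)$$
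for some $c>0$. Apply Lemma 1(c). ∎

The remaining examples share a construction. Take linear codes $\mathcal D_0\subset\mathcal D$ with $d^\perp(\mathcal D_0)>t$, and a map $h$ from $\mathcal D$ to binary strings that is constant on cosets of $\mathcal D_0$. Form the code
$$\{(h(y),y):y\in\mathcal D\}, \tag{17}$$
and call the two parts of a word its head and tail. Given the head, any $t$ tail coordinates are independent and uniform. If any $t$ head coordinates are also independent and uniform, (17) has dual distance greater than $t$. Its coherence is at most the relative length of the head plus the coherence of $\mathcal D$.

*Proof of Theorem 3(c):* Choose an integer $b$ with $2^b\ge2/\mu$, and put $q=2^b+2$. In (17), take $\mathcal D=\mathcal B(n+b,4)$ and $\mathcal D_0=\mathcal B(n+b,2)$. Let $h$ be a linear surjection from $\mathcal D/\mathcal D_0$ onto the product of two first-order Reed–Muller codes of length $2^n$. The resulting code is linear and has $d^\perp\ge4$. Each head block has relative length $p\to1/q$, so the coherence is eventually below $\mu$.

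Take $k=\lfloor m^\kappa\rfloor$ with $1-1/q<\kappa<1-1/(q+1)$. Join two draws if they are equal or complementary on a head block. On a block where this does not happen, they are orthogonal. The following hold whp.

- No connected component has more than $q$ vertices, since the expected number of trees on $q+1$ vertices is $O(k^{q+1}m^{-q})=o(1)$.
- No pair is joined through both blocks, since $k^2/m^2\to0$.
- For each block, some $q$ draws with positive signs agree on it. The number of such $q$-sets has mean $\Theta(k^qm^{1-q})$, and its variance divided by its squared mean is $O(\sum_{t=1}^qm^{t-1}k^{-t})=o(1)$.

The two $q$-sets in the last statement are thus distinct components. Choose $j\notin I$ whose head consists of their two common blocks. This is possible because $|\mathcal D_0|>k$.

Let $G_0$ be the contribution of the heads to $G$, plus $(1-2p)\mathrm{Id}$. Let $v_j$ be the contribution of the heads to $\Phi_I^T\phi_j$. Lemma 2, applied to $\mathcal D$, gives $\|G-G_0\|=O_P(\sqrt{k\log m/m})$. The coherence of $\mathcal D$ gives $\|\Phi_I^T\phi_j-v_j\|=O(\sqrt{k/m})$.

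For our choice of $j$, the vector $v_j$ equals $p$ on the two components and zero elsewhere. Since $G_0\succeq(1-2p)\mathrm{Id}$, whp $G$ is invertible, and
$$\|G^{-1}\Phi_I^T\phi_j-G_0^{-1}v_j\|=O_P(\sqrt{k\log m/m}).$$
On each of the two components, $G_0$ has diagonal entries $1$ and off-diagonal entries $p$. Using (6) simultaneously for all $j$, we obtain whp
$$\langle u_0,\phi_j\rangle=\frac{2qp}{1-p+qp}+o(1)=\frac2{2-1/q}+o(1)>1 .$$
Apply Lemma 1(c). ∎

*Proof of Theorem 5:* Let $b$ be the least integer with $2^b\ge1/\mu$. Put
$$q=2^b+1\le3/\mu,\qquad s=12q^2+1\le109/\mu^2,\qquad t=l/2 .$$
Let $\mathcal H$ consist of the words of $\mathcal B(n,t)$ and their complements, written in $\pm1$ notation. In (17), take
$$\mathcal D=\mathcal B(n+b,\,t(s+1)+1),\qquad\mathcal D_0=\mathcal B(n+b,t).$$
Identify the set of cosets with $\mathcal H^s\times\Omega$, where $|\Omega|=2^{n+b(ts+1)-s}\to\infty$. Fix $o\in\Omega$. Give the coset $(v_1,\dots,v_s,o')$ the head $v_1$ if $o'\ne o$, and the coordinatewise majority of $v_1,\dots,v_s$ if $o'=o$.

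Since $s$ is odd, any $l$ head coordinates are independent and uniform in both cases. Hence $d^\perp>l$. The relative length of the head tends to $1/q<\mu$, and
$$N\le m^{t(s+1)+1}\le m^{56l/\mu^2}.$$

Whp the first $s$ draws have $o'\ne o$, and no product of two or four of their heads $h_1,\dots,h_s$ is constant. Choose $j$ in the coset $(\varepsilon_1h_1,\dots,\varepsilon_sh_s,o)$, as a function of these draws and signs.

Put $S=\sum_{i\le s}\varepsilon_ih_i$. Averaged over the head coordinates, $S^2$ has mean $s+o(1)$ and $S^4$ has mean at most $3s^2+o(1)$. By Hölder's inequality, $|S|$ has mean at least $\sqrt{s/3}-o(1)$. Therefore
$$\sum_{i\le s}\varepsilon_i\langle\phi_{X_i},\phi_j\rangle\ge\frac{\sqrt{s/3}}q-o(1)\ge2-o(1).$$

The other draws are independent of $j$. With probability $1-O(km^{-3/2})$ none of them belongs to $L_j$, and in particular $j\notin I$. Lemma 2 gives $\langle u_0,\phi_j\rangle\ge2-o(1)$ whp, and Lemma 1(c) applies. ∎

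## VIII. Algorithmic implications

*Proof of Theorem 1:* Let $\kappa<1$. Theorem 2 with $l=4$ bounds $\Delta$ by a constant less than $1$ when $d^\perp\ge5$ and $\mu<1/3$. With $l=6$ it does so when $d^\perp\ge7$ and $\mu<1/2$. Lemmas 1(b) and 2 then give model selection. Theorem 3 supplies the three matching upper bounds on $\mu^*(d)$. ∎

Lemma 1(a), with $u=u_0$, gives robust recovery in the same cases. Taking $l=8$ in Theorem 2 allows $\kappa=1$ and yields the following.

*Corollary 1:* Fix $\alpha>0$. Consider a polynomial family of linear codes with $d^\perp\ge9$ whose nonzero weights all lie in
$$[(1/4+\alpha)m,\ (3/4-\alpha)m].$$
The family selects models and has robust recovery of every order $k=o(m/\log N)$.

Up to an arbitrarily slowly growing factor, this sketch length matches the order $k\log N$ that Gaussian matrices need for Lasso model selection [17]. If the interval of weights is instead allowed to extend a fixed fraction of $m$ beyond $[m/4,3m/4]$, Theorem 3(a) shows that recovery can fail at $k=3$, for any fixed dual distance. For dual distance 5 or 6 and $1/3<\mu<1/2$, Theorems 2 and 3(b) show that the sparsity exponent guaranteed for model selection is exactly $2/3$.

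These results are asymptotic, and we give no rate of convergence. We have not treated codes of superpolynomial size or coherence exactly at the thresholds $1/3$ and $1/2$. For the linear programming decoder, the best constant remains undetermined for nonlinear codes and for linear codes of dual distance at most 6.

## References

[1] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976, pp. 925–939.

[2] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, no. 5, 2015.

[3] T. Austin, "Multi-variate correlation and mixtures of product measures," *Kybernetika*, vol. 56, 2020, pp. 459–499.

[4] A. Barg, A. Mazumdar, and R. Wang, "Random subdictionaries and coherence conditions for sparse signal recovery," arXiv:1303.1847.

[5] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," *IEEE Trans. Inform. Theory*, vol. 61, no. 8, 2015; arXiv:1506.06345.

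[6] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, no. 5A, 2009, pp. 2145–2177.

[7] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009, pp. 373–405.

[8] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530.

[9] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inform. Theory*, vol. 50, no. 6, 2004, pp. 1341–1344.

[10] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, Amsterdam, 1977.

[11] A. Mazumdar and A. Barg, "Statistical RIP sampling matrices and robust recovery."

[12] C. Nair, "Equivalent formulations of hypercontractivity using information measures," *Proc. International Zurich Seminar on Communications*, 2014.

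[13] K. Schnass, "Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary," arXiv:2606.24323.

[14] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008, pp. 1–24.

[15] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Acad. Sci. Paris, Ser. I*, vol. 346, 2008, pp. 1271–1274.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012; arXiv:1011.3027.

[17] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inform. Theory*, vol. 55, no. 5, 2009, pp. 2183–2202.

[18] P. Zhao and B. Yu, "On model selection consistency of Lasso," *J. Mach. Learn. Res.*, vol. 7, 2006, pp. 2541–2563.
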